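\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amsfonts,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\title{Tight Bounds for Selective Prediction via Random Painting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\Paint}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle

\begin{abstract}
A forecaster reads an arbitrary sequence of $n$ numbers in $[0,1]$, stops when it likes, and predicts the average over an upcoming window whose length it also chooses. The optimal expected squared error is $\Theta(\frac{1}{\log n})$. The upper bound is due to Drucker, and the lower bound to Qiao and Valiant, who derived it from a martingale on a binary tree. We give a simpler proof of the lower bound, using a different hard sequence: each time step independently paints an interval of random length with a random bit. The analysis consists of a union bound and the variance of a sum of independent bits. It needs no tree, no martingale and no decomposition of the window, and it applies directly to every $n$. We include the short proof of the upper bound, so that the whole theorem is proved from scratch.
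\end{abstract}

\section{Introduction}

Suppose that you must issue a single weather forecast during the next $n$ days, of the form ``it will rain on this fraction of the coming $m$ days.'' You may choose both the day of the forecast and the number $m$. Even if the weather obeys no statistical law, you can make the expected squared error as small as $O(\frac{1}{\log n})$. What kind of weather prevents you from doing better? We show that one rule, applied independently every day, is enough: with a small probability, a wet or dry spell of heavy-tailed length begins, and overrides the spells already under way.

Formally, a sequence $x\in[0,1]^n$ is fixed in advance and revealed one entry at a time. A prediction algorithm must stop at some time $t\in\{0,\ldots,n-1\}$, having seen $x_1,\ldots,x_t$, and announce a window length $m\in\{1,\ldots,n-t\}$ and a number $\hat\alpha$. Its loss is
\[
    (\hat\alpha-\alpha)^2, \qquad\text{where}\quad \alpha=\frac1m\sum_{i=1}^{m}x_{t+i}.
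\]
The algorithm may be randomized, and all of $t$, $m$ and $\hat\alpha$ may depend on what it has seen.

\subsection{Overview of Results}

\paragraph{The optimal loss.} We reprove the main theorem of Qiao and Valiant~\cite[Theorem 1.1]{QV19}. Write $H_n=1+\frac12+\cdots+\frac1n\le 1+\ln n$.

\begin{theorem}\label{thm:main}
    Let $n\ge2$. Some prediction algorithm has expected loss at most $\frac{1}{\lfloor\log_2 n\rfloor}$ on every $x\in[0,1]^n$. Conversely, there is a distribution on $\{0,1\}^n$ under which every prediction algorithm has expected loss at least $\frac{1}{64H_n}$.
\end{theorem}

The lower bound in~\cite{QV19} is $\frac{1}{64\log_2 n}$ when $n$ is a power of two. Since $H_n\le\log_2n$ for $n\ge5$, the simplification costs nothing in the constant.

\paragraph{The new lower bound proof.} At each time we lay down a coat of paint of a random color, which extends for at least $d$ steps with probability $p/d$. Whatever window the algorithm picks, $m$ unseen coats start inside it, and each reaches its end with probability at least $p/m$. So at every scale, with probability of order $p$, a single unseen bit colors much of the window. The only danger is that later coats hide this bit. They cover a given position with probability at most $pH_n$, so we can afford $p=\frac{1}{2H_n}$.

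\subsection{Related Work}

Drucker~\cite{Dru13} introduced the problem and proved the upper bound. Section~\ref{sec:upper} contains nothing new: it is his algorithm, with his martingale calculation written as a telescoping sum. A similar principle underlies the local repetition lemma of Feige, Koren and Tennenholtz~\cite{FKT17}.

The closest earlier work is the lower bound of Qiao and Valiant~\cite{QV19}. They take $n=2^k$ and label the nodes at depth $j$ of a binary tree by $\frac12\pm\frac12\sqrt{j/k}$. The transition probabilities depend on the depth, and are tuned so that the labels form a martingale with the same conditional variance at every step. They then show that each window contains a full subtree occupying a quarter of it, condition on all labels outside this subtree, and transfer the variance of its hidden root to its leaves. Other values of $n$ are handled by rounding. Later lower bounds against adaptive algorithms, for selective learning~\cite{QV21} and for prediction with restricted stopping times~\cite{LQ25}, build on this tree construction, and we know of no earlier proof that avoids it.

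From~\cite{QV19} we keep the plan of bounding the variance of $\alpha$ given the past. That paper also uses randomly colored blocks, in fixed positions, against algorithms whose choice of window is restricted. None of the steps of the tree argument is needed here. Our randomness is an i.i.d.\ sequence indexed by time, so the past and the future separate at whatever time the algorithm stops, and all windows of a given length are treated alike.

Overlapping random shapes of random colors form Matheron's \emph{dead leaves model}~\cite{Mat68}. With power-law sizes, it is a well-known scale-invariant model of natural images~\cite{LMH01,GR03}. Our distribution is a one-dimensional variant in which the intervals are stacked in the order of their left endpoints, rather than in random order. This order ensures that nothing from the past can hide a coat that starts inside the window.

\section{Tight Bounds for Predicting the Mean}

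\subsection{Predictor with a Random Scale}\label{sec:upper}

Let $k=\lfloor\log_2n\rfloor$. For $0\le j\le k$, cut the first $2^k$ positions into consecutive intervals of length $2^j$, which we call $j$-blocks.

\begin{algorithm}[ht]
    \caption{Drucker's Predictor}\label{alg:drucker}
    Choose $j\in\{1,\ldots,k\}$ uniformly, and then a $j$-block uniformly\;
    Read the sequence up to the midpoint of this block\;
    Announce the mean of its first half as the prediction for its second half\;
\end{algorithm}

\begin{lemma}\label{lem:upper}
    The expected loss of Algorithm~\ref{alg:drucker} is at most $\frac1k$ for every $x\in[0,1]^n$.
\end{lemma}

\begin{proof}
    Let $Q_j\in[0,\frac14]$ be the average, over all $j$-blocks, of $(\text{mean of the block}-\frac12)^2$. If the halves of the chosen block have means $\frac12+u$ and $\frac12+v$, the loss is
    \[
        (u-v)^2=4\left[\frac{u^2+v^2}{2}-\left(\frac{u+v}{2}\right)^2\right].
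    \]
    Averaging over the $j$-blocks gives $4(Q_{j-1}-Q_j)$. Averaging over $j$ then gives $\frac4k(Q_0-Q_k)\le\frac1k$.
\end{proof}

\subsection{Matching Lower Bound via Painting}\label{sec:lower}

Let $p=\frac{1}{2H_n}$. For each $s=1,\ldots,n$, \emph{coat} $s$ has a uniformly random \emph{color} $b_s\in\{0,1\}$ and a random \emph{length} $L_s\in\{0,1,2,\ldots\}$ with
\[
    \pr{L_s\ge d}=\frac pd\qquad(d=1,2,\ldots).
\]
All colors and lengths are independent. Start from the all-zero sequence. For $s=1,\ldots,n$ in this order, overwrite the $L_s$ positions $s,\ldots,s+L_s-1$ with $b_s$, ignoring positions beyond $n$. Let $\Paint_n$ be the distribution of the final sequence $x$. Table~\ref{tab:example} shows an example.

\begin{table}[ht]
    \centering
    \begin{tabular}{|l|cccccccc|}
        \hline
        position $i$     & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
        \hline
        coat 4 ($L_4=1$) &   &   &   & 1 &   &   &   &  \\
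        coat 3 ($L_3=3$) &   &   & 0 & 0 & 0 &   &   &  \\
        coat 1 ($L_1=7$) & 1 & 1 & 1 & 1 & 1 & 1 & 1 &  \\
        \hline
        $x_i$            & 1 & 1 & 0 & 1 & 0 & 1 & 1 & 0\\
        \hline
    \end{tabular}
    \caption{A painting with $n=8$. The other five coats have length zero.}
    \label{tab:example}
\end{table}

\begin{lemma}\label{lem:lower}
    When $x$ is drawn from $\Paint_n$, every prediction algorithm has expected loss at least $\frac{1}{64H_n}$.
\end{lemma}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} together give Theorem~\ref{thm:main}.

\begin{proof}
    Fix the algorithm's random bits. The first $t$ coats determine $x_1,\ldots,x_t$, and hence whether the algorithm predicts at time $t$. Condition on any outcome of these coats for which it does. Then $m$ and $\hat\alpha$ are fixed, and the later coats keep their original joint distribution. As $t$ and the outcome vary, these events partition the probability space, so it suffices to prove the bound under this conditioning.

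    For each $s$ in the window $W=\{t+1,\ldots,t+m\}$, let $w_s$ be the number of positions of $W$ at which coat $s$ ends up on top. Given all the lengths, the $w_s$ are fixed, and $m\alpha$ is a constant plus $\sum_{s\in W}w_sb_s$. The $b_s$ are independent fair bits, so this sum has variance $\frac14\sum_{s\in W}w_s^2$. The mean squared error of a fixed guess is at least the variance, and averaging over the lengths gives
    \begin{equation}\label{eq:variance}
        \Ex{(\hat\alpha-\alpha)^2}\ge\frac{1}{4m^2}\sum_{s\in W}\Ex{w_s^2}.
    \end{equation}

    Fix $s\in W$ and let $d=t+m-s+1$. With probability $p/d$, coat $s$ covers all of the $d$ positions $s,\ldots,t+m$. Whatever $L_s$ is, each such position $i$ is covered by a later coat with probability at most
    \[
        \sum_{s<r\le i}\pr{L_r\ge i-r+1}=\sum_{s<r\le i}\frac{p}{i-r+1}\le pH_n=\frac12.
    \]
    Hence $\Ex{w_s\mid L_s\ge d}\ge\frac d2$, and by convexity $\Ex{w_s^2}\ge\frac pd\left(\frac d2\right)^2=\frac{pd}{4}$. As $s$ runs over $W$, $d$ runs over $1,\ldots,m$, so~\eqref{eq:variance} yields
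    \[
        \Ex{(\hat\alpha-\alpha)^2}\ge\frac{1}{4m^2}\sum_{d=1}^{m}\frac{pd}{4}\ge\frac{p}{32}=\frac{1}{64H_n}.\qedhere
    \]
\end{proof}

\begin{remark}
    The horizon enters only through the union bound. Suppose instead that $\pr{L_s\ge d}=q_d$, where $q_1\ge q_2\ge\cdots\ge0$ and $\sum_d q_d\le\frac12$. Given the past and a window of length $m$, the same proof bounds the expected loss from below by
    \[
        \frac{1}{4m^2}\sum_{d=1}^m q_d\left(\frac d2\right)^2\ge\frac{mq_m}{48}.
    \]
    Taking $q_d$ proportional to $\frac{1}{d\log^2(d+1)}$ gives a single random infinite sequence on which a prediction of length $m$ has expected loss $\Omega\bigl(\frac{1}{\log^2(m+1)}\bigr)$, however long the algorithm waits.
\end{remark}

\end{document}
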